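# The Minimum Control Traffic for Exploiting Idle Spectrum in Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—In centralized spectrum sensing, a fusion center learns which of $K$ bands to use during $n$ time slots and conveys its decisions over a control channel. We determine how many control bits this requires, including the information carried by the timing of the messages. For stationary rewards (i.i.d. or Gilbert–Elliott) the minimax regret is a staircase in the number of bits. The steps lie at $\log_2(Km^{K-1})$, $m=1,2,\dots$, and we find their heights up to constant factors. In particular, the optimal regret $O(\sqrt{Kn})$ has a sharp threshold at $(K-1)\log_2\ln\ln(n/K)$ bits. Logarithmic regret is possible exactly when the number of bits tends to infinity, however slowly. For arbitrary reward sequences we determine the tradeoff up to logarithmic factors. Regret $R$ costs $K+n/R$ bits when $R$ lies between $\sqrt{Kn}$ and $K^{1/3}n^{2/3}$, and $n/R$ bits when $R$ is larger. Nearly optimal regret against arbitrary primary traffic therefore costs about $K+\sqrt{n/K}$ bits. The policy achieving this rests on a regret bound that decreases whenever a sensing probability has to be revised.

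*Index Terms*—Cognitive radio, control channel, multi-armed bandit, minimax regret, limited adaptivity, non-stationary rewards

## I. INTRODUCTION

A cognitive radio network searches for idle spectrum because spectrum is scarce. Coordinating the search uses spectrum too. In a centralized network, a fusion center (FC) collects the sensing results and runs a learning policy, while simple secondary users (SUs) sense the band they are told to sense. The choice of band is a multi-armed bandit problem. A direct implementation of a bandit policy names one of the $K$ bands in each of the $n$ slots, at a cost of $n\log_2K$ control bits.

Oksanen and Koivunen [1] noticed that the exploration times of their recency-based policy eventually become almost predictable. They suggested that this could save much of the control traffic, and left a quantitative study open. We ask the question for all policies at once: *how much must the FC tell the SUs in order to achieve a given weak regret?*

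Counting messages would not answer this, since the instant at which a message is sent also carries information. We instead count the sensing schedules that the FC can bring about. A policy uses $B$ bits if there are at most $2^B$ of them. The FC has unlimited memory and computation, and it may share randomness with the SUs.

### A. Contributions and structure of the paper

- For stationary rewards we determine the tradeoff between control bits and minimax regret, up to a constant factor in the regret and a factor $1\pm\varepsilon$ in the bits (Theorem 1). For fixed $K$ the steps are located exactly.
- Regret $O(\sqrt{Kn})$ needs $(1+o(1))(K-1)\log_2\ln\ln(n/K)$ bits, and this many suffice (Corollary 1).
- Logarithmic regret, the criterion of [1], is attainable if and only if the number of bits tends to infinity (Theorem 2).
- Without any statistical assumption on the rewards, we determine the tradeoff up to logarithmic factors (Theorem 3). The main ingredient is a policy with regret $O(\sqrt{Kn\ln n})$ whose exploration rates are revised only $O(K\ln^2n)$ times on every reward sequence.

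Section II reviews earlier work and Section III defines the model. Section IV gives the policies and the theorems. Section V constructs the block lengths, Section VI gives an example, and Section VII concludes. The main proofs are in the appendices.

## II. RELATED WORK

Without a control constraint, the optimal regret is logarithmic on each i.i.d. instance [2]. It is of order $\sqrt{Kn}$ in the worst case, for both i.i.d. and arbitrary rewards [3], [4]. Deterministic exploration schedules appear in [5]. Hanna et al. [6] compress the rewards sent *to* the learner. Pase et al. [7] limit the link *from* the learner, as we do. They study contextual problems with many parallel agents and ask which rate permits sublinear regret.

The closest results for stationary rewards concern batches and switches. The exponents $1/(2-2^{-m})$ were found by Perchet et al. [8] for two arms and $m+1$ batches, and extended to $K$ arms by Gao et al. [9]. Simchi-Levi and Xu [10] obtained a staircase with these exponents under a switching budget. Our block lengths are essentially the grid of [8]. Counting the schedules of batched elimination already gives Theorem 1(b) up to logarithmic factors in the regret. We remove those factors with a tournament in the spirit of median elimination [11].

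The lower bounds of [8]–[10] do not give ours, because a $B$-bit policy may switch in every slot and may have up to $2^B-1$ decision times. The new parts of Theorem 1 are the converse, which locates the steps, and the matching of both bounds up to constants.

For arbitrary rewards, nearly optimal regret requires an almost linear number of switches [12], [13]. Signaling only when the band changes, as suggested in [1] for the stationary case, then saves little. Our policy uses exponential weights [3], an added logarithmic barrier [14], and the "shrinking dartboard" coupling [15]. Negative terms in regret bounds were obtained from the logarithmic barrier in [16] by increasing the learning rate. To our knowledge, the moving regularizer of Section IV-B and its use for limiting the number of revisions are new. The $n/R$ lower bound adapts a block construction used for switching budgets [13].

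## III. PROBLEM FORMULATION

### A. System model

There are $K\ge2$ bands and a known horizon $n\ge K$. We write $u=n/K$. In slot $t$ the SU senses band $A_t$, and the FC observes the reward $x_{A_t}(t)\in[0,1]$. The sequence $S=(A_1,\dots,A_n)$ is the *schedule*. The FC and the SU share a random seed $\omega$ that is independent of the rewards. The FC may also randomize privately.

**Definition.** A policy *uses $B$ control bits* if, for every $\omega$, there is a set of at most $2^B$ schedules that contains $S$ for all rewards and all private random choices of the FC.

We consider two reward models. The rewards are *stationary* if there are means $\mu_k$ such that, for all $k$, $s\ge 0$, $T\ge1$ and $y>0$,

$$
\mathrm P\Big\{\Big|\frac1T\sum_{t=s+1}^{s+T}x_k(t)-\mu_k\Big|\ge y\ \Big|\ \text{all rewards up to slot }s\Big\}\le2e^{-Ty^2/\sigma^2}. \tag{1}
$$

Here $\sigma\ge1$ is a known constant. The rewards are *arbitrary* if they form any array in $[0,1]^{K\times n}$ that is fixed in advance.

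### B. Objective

For stationary rewards, let $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. Let $M_k$ be the number of slots spent on band $k$. As in [1], the weak regret is $\sum_k\Delta_k\mathrm E[M_k]$. We write $R^{\rm st}(B)$ for its minimax value over policies that use $B$ bits.

For arbitrary rewards the weak regret is

$$\max_k\sum_tx_k(t)-\mathrm E\sum_tx_{A_t}(t).$$

We write $B^{\rm arb}(R)$ for the least number of bits with which it can be kept at most $R$ on every array.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\sigma$, and on $\varepsilon$ when so subscripted. We write $f\asymp g$ for $cg\le f\le Cg$.

### C. Discussion on the system model

Suppose that the SU acts on the seed and the control signal alone. If the signal, including its silences, can take at most $2^B$ forms, then the policy uses $B$ bits.

Conversely, every $B$-bit policy can be signaled causally. In each slot, rank the bands by the number of remaining schedules that continue with them. The FC is silent for rank 1, and otherwise sends the rank $i$. This divides the number of remaining schedules by at least $i$. Hence at most $B$ messages are sent, and their ranks satisfy $\sum\log_2i\le B$.

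By Hoeffding's inequality, i.i.d. rewards satisfy (1). Independent Gilbert–Elliott bands with transition probabilities $P_{01}+P_{10}\ge\nu>0$ satisfy it with $\sigma=3/\nu$. Indeed, put $\zeta=1-P_{01}-P_{10}$. The variables $x_k(t)-\mu_k-\zeta(x_k(t-1)-\mu_k)$ are martingale differences with conditional range at most 1. Their sum over a block is within 1 of $(1-\zeta)\sum_t(x_k(t)-\mu_k)$. The Azuma–Hoeffding inequality gives (1) when $\nu Ty\ge2$. Otherwise the right side of (1) exceeds 1.

## IV. THE PROPOSED POLICIES

### A. Policy for stationary rewards

The policy in Fig. 1 runs in stages $j=j_0,\dots,m$. Stage $j$ has a block length $T_j$, a threshold $\theta_j$ and a reduction factor $\rho_j\ge1$, chosen in Section V. A *block* is a run of consecutive slots on one band. The bands of a set are always sensed in index order, and the policy is cut off at slot $n$.

> **Initialization:** $U_{j_0}=\{1,\dots,K\}$.
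>
> **Loop** over $j=j_0,\dots,m$:
>
> 1. Set $W_0=U_j$. In round $i=0,1,\dots$, sense each band of $W_i$ for a block of $2^iT_j$ slots. Let $W_{i+1}$ consist of the $s_i=\max\{1,\lfloor K/(16^i\rho_j)\rfloor\}$ bands with the highest block means, or all of $W_i$ if there are fewer. Stop after the first round with $s_i=1$. The remaining band is the *leader*.
> 2. If $j<m$, sense each band of $U_j$ for a new block of $T_j$ slots. Let $U_{j+1}$ consist of the bands whose new block mean is at least that of the leader minus $\theta_j$.
> 3. If $j=m$, sense the leader in all remaining slots.

Fig. 1. The policy for stationary rewards.

For integers $m\ge1$ define

$$
B_m=\log_2(Km^{K-1}),\qquad 
\Psi_m=K\,u^{\frac1{2-2^{-m}}}\,(1+2^{-m}\ln u)^{\beta_m},\qquad
\beta_m=\frac{2^{m-1}-1}{2^{m+1}-1}.
$$

**Theorem 1.** *For all $n\ge K\ge2$, $m\ge1$ and $\varepsilon\in(0,1)$:*

*(a) If $B\le(1-\varepsilon)B_{m+1}$, then $R^{\rm st}(B)\ge c_\varepsilon\Psi_m$.*

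*(b) If $B\ge B_m+\varepsilon K$, then $R^{\rm st}(B)\le C_\varepsilon\Psi_m$. If $B\ge B_m$, then $R^{\rm st}(B)\le C\sqrt{\ln K}\,\Psi_m$.*

*(c) If $\log_2K\le B\le K/2$, then $R^{\rm st}(B)\asymp\min\{n,(Kn^2\ln(K/B))^{1/3}\}$.*

*The lower bounds hold already for i.i.d. Bernoulli rewards.*

*Proof:* See Appendix A. ∎

Since $B_m\ge K$ for $m\ge2$, the term $\varepsilon K$ is then at most an $\varepsilon$ fraction of the budget. Below $\log_2K$ bits the regret is at least $(1-2^B/K)n/2$. To see this, let one uniformly chosen band pay 1 and the others 0, and note that a schedule gives more than half of its slots to at most one band.

**Corollary 1.** *Let $B^\star=(K-1)\log_2\ln\ln u$ and let $u\to\infty$. Uniformly in $K$, regret $O(\sqrt{Kn})$ is attainable with $B^\star+O(K)$ bits. For fixed $\varepsilon\in(0,1)$, the minimax regret with $(1-\varepsilon)B^\star$ bits is at least $\sqrt{Kn}\,\exp\big((\ln u)^{1-o(1)}\big)$.*

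*Proof:* For the first claim use (b) with $m=\lceil\log_2\ln u\rceil$. For the second take $m=\lfloor(\ln\ln u)^{1-\varepsilon/2}\rfloor$. Then $(1-\varepsilon)B^\star\le(1-\varepsilon/2)B_{m+1}$, so (a) applies. Moreover, $\Psi_m\ge\sqrt{Kn}\,u^{2^{-m-2}}$ and $2^m=(\ln u)^{o(1)}$. ∎

**Theorem 2.** *Fix $K$, and allow $B(n)$ bits at horizon $n$. There is a sequence of policies with regret $O(\ln n)$ on every fixed stationary instance if and only if $B(n)\to\infty$.*

*Proof:* See Appendix B. ∎

### B. Policy for arbitrary rewards

The SU now stores a *probing rate* $w_k$ for each band and one *default band* $J$. Using the seed, it probes band $k$ with probability $w_k$, and otherwise senses $J$. The FC transmits only changes of $w$ and $J$.

The FC keeps a vector $\hat L$ of estimated cumulative losses and an *anchor* $v_k>0$ for each band. Let $b(y)=(1-y^2)^3$ for $|y|\le1$ and $b(y)=0$ otherwise. Define

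$$
\psi(z;v)=z\ln z+\frac1K\Big[\ln\frac1z+\frac1{16}\,b\Big(\ln\frac zv\Big)\Big]. \tag{2}
$$

The last term is a small bump centered at the anchor. The policy has a parameter $\eta\in(0,1]$ and runs in epochs. In epoch $i=0,1,\dots$ the learning rate is $\eta_i=2^{-i}\eta$, and $p$ denotes the probability vector that minimizes

$$
F(p)=\langle\hat L,p\rangle+\frac1{\eta_i}\sum_k\psi(p_k;v_k). \tag{3}
$$

At all times, $w_k$ is the largest power of two not exceeding $v_k/6$, and $q=(p-w)/(1-\sum_kw_k)$. Put $\Lambda=\ln(nK)$.

> **Initialization of an epoch:** Set $\hat L=0$ and $v_k=p_k=1/K$. Draw $J$ from $q$.
>
> **Loop** over slots:
>
> 1. The SU probes a band or senses $J$. If band $k$ is probed, set $\hat\ell_k=(1-x_k(t))/w_k$. All other entries of $\hat\ell$ are zero.
> 2. Add $\hat\ell$ to $\hat L$ and recompute $p$.
> 3. For each $k$ with $|\ln(p_k/v_k)|\ge1$, *reset* the anchor to $v_k=p_k$.
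> 4. If the epoch has had at least $32K\Lambda$ resets, start the next epoch. Otherwise, if a reset occurred in this slot, draw $J$ afresh from $q$.
> 5. If no reset occurred, keep $J$ with probability $e^{-704\eta}q_J^{\rm new}/q_J^{\rm old}$, and otherwise draw it afresh from $q^{\rm new}$.

Fig. 2. The policy for arbitrary rewards. The FC stops transmitting for good if the number of draws in step 5 would exceed $1408\eta n+\ln n$.

**Theorem 3.** *The following hold with absolute constants.*

*(a) If $C\sqrt{Kn\ln n}\le R\le cK^{1/3}n^{2/3}$, then*
$$c\,(K+n/R)\le B^{\rm arb}(R)\le C\,(K+n/R)\ln^3n.$$

*(b) If $C(K\ln n)^{1/3}n^{2/3}\le R\le cn$, then*
$$c\,n/R\le B^{\rm arb}(R)\le C\,(n/R)\ln^2n.$$

*Proof:* See Appendix C. ∎

### C. Intuition on the two tradeoffs

Suppose that the regret is at most $R$ on all stationary instances. A band with gap $\Delta$ must be sensed at least about $\Delta^{-2}\ln(n\Delta/R)$ times, since it might be the best band. A typical such band can be sensed at most about $R/(K\Delta)$ times. Each gap thus determines a window for $M_k$. If $m+1$ windows are disjoint, the schedule reveals which of $m+1$ gaps each band has, as well as the identity of the best band. That is $B_{m+1}$ bits.

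With arbitrary rewards, each of the $K$ probabilities of exponential weights may halve and double again about $n/R$ times. This suggests a cost of $Kn/R$ bits. The bump in (2) turns this product into a sum. When $p_k$ has left the bump, moving the bump back under it raises the minimum of (3) without changing the minimizer. Each reset therefore lowers the regret bound by $1/(16K\eta_i)$. After about $K\Lambda$ resets, the savings pay for a restart with half the learning rate. After $O(\ln n)$ restarts the probabilities move too slowly to cause any reset. The remaining small movements of $p$ are carried by the default band alone.

## V. CONSTRUCTING THE BLOCK LENGTHS

For $a\ge\sqrt u$ define $r_m=1$ and, for $j=m,\dots,1$,

$$
r_{j-1}=\frac{a^2}{u}\,\frac{r_j^2}{\ln(er_j)}.
$$

Since $\ln(er)\le r$, we have $r_{j-1}\ge(a^2/u)r_j$. For $0\le j\le m$ put $\tau_{j+1}=u/r_j$ and $d_j=ar_j/u$. These are the nominal block lengths and accuracies. They satisfy

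$$
\tau_{j+1}d_j=a,\qquad nd_j=Kar_j,\qquad \tau_jd_j^2=\ln(er_j)\quad(\text{the last for }j\ge1). \tag{4}
$$

**Lemma 1.** *The length $\tau_1$ decreases in $a$, and there is a unique $a_m\ge\sqrt u$ for which $\tau_1=a$. It satisfies $Ka_m\asymp\Psi_m$ with absolute constants.*

*Proof:* The function $r^2/\ln(er)$ increases on $[1,\infty)$. Hence $\tau_1$ is continuous and decreasing in $a$, and it equals $u$ at $a=\sqrt u$. This gives existence and uniqueness.

Put $\alpha=\ln(a_m/\sqrt u)\ge0$ and $y_i=\ln r_{m-i}$. Then $y_0=0$ and $y_{i+1}=2\alpha+2y_i-\ln(1+y_i)$, so

$$
y_m=(2^{m+1}-2)\alpha-\sum_{i=1}^{m-1}2^{m-1-i}\ln(1+y_i).
$$

For $i\ge1$ we have $2\alpha\le y_i\le2^{i+1}\alpha$, and thus $\ln(1+y_i)=\ln(1+\alpha)+O(i)$. The condition $\tau_1=a$ reads $y_m+\alpha=\frac12\ln u$. Therefore

$$
\alpha=\frac{\ln u}{2^{m+2}-2}+\beta_m\ln(1+\alpha)+O(1).
$$

Since $0\le\beta_m\le1/4$, this implies $1+\alpha\asymp1+2^{-m}\ln u$. Substituting back and exponentiating proves the claim. ∎

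For Theorem 1(b) take $a=2a_m$, so that $r_{j-1}\ge4r_j$ and $\tau_1\le a$. Let $j_0$ be the largest $j\le m$ with $\tau_j\le a$. For a parameter $\kappa\ge2$ set

$$
T_j=\lceil\tau_j\rceil,\qquad\theta_j=3\sigma d_j,\qquad\rho_j=(\kappa r_j)^2. \tag{5}
$$

Then $T_{j_0}\le2a$, and $T_{j+1}\le2a/d_j$ for $j_0\le j<m$.

## VI. EXAMPLE

Fix $K$ and allow $M\ge K$ schedules. Let $m=\lfloor(M/K)^{1/(K-1)}\rfloor$, so that $B_m\le\log_2M<B_{m+1}$. By Theorem 1(a) and (b), the minimax regret as $n\to\infty$ has exact order $n^{1/(2-2^{-m})}(\ln n)^{\beta_m}$. For five bands this gives the following table.

| Number of schedules | Bits at start of range | Order of minimax regret |
|---|---|---|
| 1–4 | 0 | $n$ |
| 5–79 | 2.32 | $n^{2/3}$ |
| 80–404 | 6.32 | $n^{4/7}(\ln n)^{1/7}$ |
| 405–1279 | 8.66 | $n^{8/15}(\ln n)^{1/5}$ |
| 1280–3124 | 10.32 | $n^{16/31}(\ln n)^{7/31}$ |

Thus 79 schedules give the same order of regret as 5, even with shared randomness, while the 80th improves the exponent.

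## VII. CONCLUSIONS

The savings in control traffic anticipated in [1] are very large. For stationary bands, minimax optimal learning needs a triply logarithmic number of bits per band, and logarithmic regret needs only a budget that tends to infinity. For arbitrary traffic, about $K+\sqrt{n/K}$ bits are necessary and sufficient for nearly optimal regret.

The results assume a known horizon and rewards that do not react to the SU. The logarithmic factors in Theorem 3 remain open, as does the narrow range of $R$ between its two parts.

## APPENDIX A
## PROOF OF THEOREM 1

For the lower bounds, give each band an independent list of $n$ Bernoulli rewards, and let its $i$th sensing return the $i$th entry. Suppose that $\mathrm P$ and $\mathrm P'$ differ only in the mean of band $k$, which is $\mu$ and $\mu'$ respectively. Let $\mathcal E$ be an event that depends on the list of band $k$ only through its first $\lfloor s\rfloor$ entries. The Cauchy–Schwarz inequality, applied to the likelihood ratio of those entries, gives

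$$
\mathrm P\{\mathcal E\}^2\le\mathrm P'\{\mathcal E\}\,\exp\Big(\frac{s(\mu-\mu')^2}{\mu'(1-\mu')}\Big). \tag{6}
$$

The event $\{M_k<s\}$ is of this kind. Also, every random variable $Z$ that is independent of the seed satisfies

$$
I(Z;S)\le I(Z;S\mid\omega)\le H(S\mid\omega)\le B, \tag{7}
$$

where $I$ and $H$ are mutual information and entropy in bits. In the lower bounds, $R$ denotes the worst regret of the given policy over Bernoulli instances.

### A. Part (a)

Use Section V with $a=a_m$. Then $1=d_0\ge\dots\ge d_m$ and $\tau_1\le\dots\le\tau_{m+1}=u\le n/2$. Put $\xi=R/(Ka)$.

Choose a band $k^*$ uniformly and give it mean $1/2$. Give each other band an independent uniform level $z_k\in\{0,\dots,m\}$ and the mean $1/2-d_{z_k}/5$. The configuration $Z$ is uniform on $2^{B_{m+1}}$ values.

From the schedule, estimate $k^*$ by the most sensed band. Estimate $z_k$ by the number of $j\in\{1,\dots,m\}$ with $\tau_j\le M_k$. For each fixed configuration we bound three kinds of error, using (4).

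*Wrong best band.* In this case at least $n/2$ slots have gap at least $d_m/5$. The probability is at most $10R/(nd_m)=10\xi$.

*Level too high.* A band of level $j$ with $M_k\ge\tau_{j+1}$ costs at least $a/5$. The expected number of such bands is at most $5R/a\le10\xi(K-1)$.

*Level too low.* Let $z_k=j\ge1$, and let $\mathrm P'$ raise the mean of band $k$ to $1/2+d_j/5$. Every other band then has gap at least $d_j/5$, so

$$
\mathrm P'\{M_k<\tau_j\}\le\frac{10R}{nd_j}=\frac{10\xi}{r_j}.
$$

The exponential factor in (6) is at most $\exp(\tau_jd_j^2)=er_j$. Hence $\mathrm P\{M_k<\tau_j\}\le\sqrt{10e\xi}$.

Let $\delta=10\xi+\sqrt{10e\xi}$. We may assume $\delta\le1/2$, since otherwise $\xi\ge c$. Apply Fano's inequality to $k^*$, and then to each of the $K-1$ levels given $k^*$. With $h$ the binary entropy, concavity gives

$$
H(Z\mid S)\le Kh(\delta)+\delta B_{m+1}\le\big(h(\delta)+\delta\big)B_{m+1},
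$$

because $B_{m+1}\ge K$. By (7) and the hypothesis, $h(\delta)+\delta\ge\varepsilon$. Thus $\xi\ge c_\varepsilon$, and Lemma 1 completes the proof.

### B. Part (b)

Run Fig. 1 with the parameters (5). Put $L=\sqrt{\ln(e\kappa)}$.

*Number of schedules.* The schedule is determined by the final leader, the last active stage of each other band, and the sets $W_i$ with $i\ge1$ that are sensed. The first two items take at most $Km^{K-1}$ values.

A sensed set $W_i$ with $i\ge1$ has at most $K/x$ elements, where $x=16^{i-1}\rho_j$. The natural logarithm of the number of such sets is at most $(K/x)\ln(ex)\le2K/\sqrt x$. Summing over $i$ and $j$, with $\sum_j1/r_j\le4/3$, shows that the policy uses at most

$$
B_m+6K/\kappa \tag{8}
$$

bits. If $\kappa=K$, then $s_0=1$ in every stage, and the policy uses $B_m$ bits.

It remains to bound the regret by $CLKa$. The choices $\kappa=6/\varepsilon$ and $\kappa=K$ then give the two claims. In the analysis we let all stages finish, even beyond slot $n$. Each block starts at a time determined by earlier rewards, so (1) applies to it.

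*Quality of the leader.* Let $\nu_j$ be the largest mean in $U_j$, and let $\nu_{m+1}$ be the mean of the final leader. Let $D_j$ be $\nu_j$ minus the mean of the leader of stage $j$.

Suppose that the largest mean in $W_{i+1}$ is at least $y>0$ below the largest mean in $W_i$. Then either the best band of $W_i$ was underestimated by at least $y/2$, or $s_i$ bands were overestimated by at least $y/2$. By (1) and Markov's inequality, the conditional probability of this is at most

$$
2\big(1+|W_i|/s_i\big)\exp\big(-2^iT_jy^2/(4\sigma^2)\big).
$$

The ratio $|W_i|/s_i$ is at most $2\rho_j$ for $i=0$, and at most 32 for $i\ge1$. Integrate these tails and add the rounds by Minkowski's inequality. Writing $\mathrm E_j$ for expectation given the history before stage $j$, we get

$$
(\mathrm E_jD_j^2)^{1/2}\le C\sqrt{\ln(e\rho_j)/T_j}\le CLd_j. \tag{9}
$$

*Loss of the best band.* The leader always stays active, so $0\le\nu_j-\nu_{j+1}\le D_j$. For $j<m$, a fixed best band of $U_j$ is removed only if one of two new block means deviates by at least $\theta_j/2$. Given step 1, this has probability at most $4(er_j)^{-9/4}\le r_j^{-2}$. Thus $\mathrm E[\nu_j-\nu_{j+1}]\le CLd_j/r_j^2$. This also holds for $j=m$, where $r_m=1$. With $\Gamma=\mu^*-\nu_{m+1}$, (4) gives

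$$
n\,\mathrm E\Gamma\le CLKa\sum_j1/r_j\le CLKa. \tag{10}
$$

*Survival of a poor band.* For $\Delta_k>0$ and $j<m$, let $G_{k,j}$ be the event that $k\in U_{j+1}$ and $\nu_j-\mu_k\ge\Delta_k/2$. If $\Delta_k\ge8\theta_j$, this event requires either $D_j\ge\Delta_k/4$, or a deviation of at least $\Delta_k/16$ in one of two new block means. By (9), (1), $e^{-x}\le1/x$ and $1/T_j\le d_j^2$,

$$
\mathrm P\{G_{k,j}\}\le\min\big\{1,(CLd_j/\Delta_k)^2\big\}. \tag{11}
$$

For $\Delta_k<8\theta_j$ the bound is trivial.

*Total regret.* If a slot on band $k$ is charged $g_k\ge0$, the Cauchy–Schwarz inequality bounds the total charge of stage $j$ by

$$
2T_j\sum_kg_k+\sum_{i\ge1}2^iT_j\Big(\frac{K}{16^{i-1}\rho_j}\sum_kg_k^2\Big)^{1/2}
=2T_j\sum_kg_k+4T_j\Big(\frac K{\rho_j}\sum_kg_k^2\Big)^{1/2}. \tag{12}
$$

Taking $g_k=1$ shows that the first stage costs at most $6KT_{j_0}\le12Ka$.

A slot on band $k$ in stage $j+1$ costs at most $2\Gamma+g_k$, where $g_k=\Delta_k\mathbf 1\{G_{k,j}\}$. Indeed, if $k$ is active and $G_{k,j}$ fails, then $\mu^*-\nu_j>\Delta_k/2$. A slot in step 3 costs $\Gamma$. Over the first $n$ slots, the terms in $\Gamma$ are covered by (10).

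By (11), $\mathrm E\sum_kg_k^2\le K(CLd_j)^2$. The second term of (12) for stage $j+1$ therefore has expectation at most $CLKa/r_{j+1}$. These bounds sum to at most $CLKa$.

In the first term of (12), band $k$ contributes in expectation at most

$$
\sum_j\frac{4a\Delta_k}{d_j}\min\Big\{1,\Big(\frac{CLd_j}{\Delta_k}\Big)^2\Big\}
\le CLa\sum_j\min\Big\{\frac{\Delta_k}{Ld_j},\frac{Ld_j}{\Delta_k}\Big\}\le CLa,
$$

because $d_{j+1}\le d_j/4$. Summing over $k$ completes the proof.

### C. Part (c)

*Upper bound.* Use a single stage with $\rho=\kappa^2$ and $T=\lceil(Lu)^{2/3}\rceil$. By the first inequality of (9) and by (12), the regret is at most

$$6KT+CLn/\sqrt T\le C(Kn^2L^2)^{1/3}.$$

If $B\ge2\log_2K$, take $\kappa=12K/B$, which is allowed by (8). Otherwise take $\kappa=K$. In both cases $L^2\le C\ln(K/B)$. The bound $n$ is trivial.

*Lower bound.* For bounded $K/B$, use part (a) with $m=1$ and $\varepsilon=1/2$. We may therefore assume that $K/B$ exceeds a large absolute constant.

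Give band $K$ mean $1/2$. Independently, make each other band *poor* (mean $1/4$) or *good* (mean $1/2$) with equal probability. Let $Y_k$ consist of the type and the reward list of band $k$. By independence and (7), $\sum_{k<K}I(Y_k;S)\le B$. Also $\sum_{k<K}\mathrm E[M_k\mathbf 1\{k\text{ poor}\}]\le4R$. By Markov's inequality over $k$, some band satisfies both

$$
I(Y_k;S)\le6B/K\qquad\text{and}\qquad\mathrm E[M_k\mid k\text{ poor}]\le48R/K.
$$

Put $s=480R/K$ and $f=\mathrm P\{M_k\ge s\mid Y_k\}$. The variable $f$ is a function of the first $\lfloor s\rfloor$ entries of the list of band $k$. Pinsker's inequality gives $\mathrm{Var}f\le3B/K$. Since $\mathrm E[f\mid k\text{ poor}]\le1/10$, it follows that $\mathrm Ef\le1/10+\sqrt{6B/K}\le1/4$. By Chebyshev's inequality,

$$
\mathrm P\{f\ge1/2\mid k\text{ good}\}\le96B/K.
$$

Now give band $k$ mean $1/2+\Delta$, where $\Delta=\min\{1/2,\sqrt{\ln(K/B)/(8s)}\}$, and draw the other bands as before. By (6), the event $f\ge1/2$ now has probability at most $(96\sqrt{B/K})^{1/2}\le1/4$. Hence $M_k<s$ with probability at least $1/4$.

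If $s>n/2$, then $R\ge cn$. Otherwise $R\ge n\Delta/8$, which gives $R\ge cn$ or $R^3\ge cKn^2\ln(K/B)$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Suppose that $B(n)\to\infty$. Choose $m=m(n)\to\infty$ with $m\le n$ and $B_m\le B(n)$ for large $n$. Run Fig. 1 with

$$j_0=1,\qquad \rho_j=K,\qquad T_j=\lceil4^j\ln n\rceil,\qquad \theta_j=3\sigma2^{-j}.$$

This uses $B_m$ bits. By (1), except with probability $4Kmn^{-9/4}$, every block mean of every stage $j$ deviates by less than $\theta_j/2$. On that event, step 2 never removes a best band, and the leader of stage $j$ has gap below $\theta_j$. Consequently, step 2 removes every band with gap at least $3\theta_j$. For large $n$, all suboptimal bands are thus gone by a stage that depends only on the instance. The regret is $O(\ln n)$.

Conversely, suppose that the regret is $O(\ln n)$ on every Bernoulli instance. For $\Delta\le1/5$, give band 1 mean $1/2-\Delta$ and the other bands mean $1/2$. Comparing with the mean $1/2+\Delta$ in (6) yields

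$$
\mathrm P\Big\{M_1<\frac{\ln n}{40\Delta^2}\Big\}^2\le\sqrt n\cdot O\Big(\frac{\ln n}n\Big)\to0 .
$$

Together with Markov's inequality, this gives a constant $C_\Delta$ such that, for large $n$, the ratio $M_1/\ln n$ lies in $[1/(40\Delta^2),C_\Delta]$ with probability at least $1/2$.

For any $N$, choose $N$ successively smaller gaps whose intervals are disjoint. The schedule then identifies a uniformly chosen one of them with probability at least $1/2$. For each seed this rule has at most $2^{B(n)}$ possible outputs, so its success probability is at most $2^{B(n)}/N$. Hence $B(n)\ge\log_2N-1$ for all large $n$. ∎

## APPENDIX C
## PROOF OF THEOREM 3

### A. Upper bound in (a)

We show that the policy in Fig. 2 has regret at most $\Lambda/\eta+33\eta Kn+2$ and uses at most $C(\eta n+K\ln^2n)\ln n$ bits. The choice $\eta=3\Lambda/R$ then proves the claim.

*The regularizer.* The function $b$ is twice continuously differentiable, with $|b'|\le2$ and $|b''|\le6$. Differentiating (2) twice in $z$ gives

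$$
\frac1z+\frac1{2Kz^2}\le\psi''(z;v)\le\frac1z+\frac3{2Kz^2}. \tag{13}
$$

So (3) has a unique minimizer, and it lies in the interior of the simplex.

The derivative $b'$ vanishes at 0 and outside $(-1,1)$. A reset therefore leaves the gradient of $F$ at $p$ unchanged. It follows that *a reset preserves the minimizer and raises $\min F$ by exactly $1/(16K\eta_i)$.* At the start of every slot we have $|\ln(p_k/v_k)|<1$, and so

$$
p_k/33\le w_k\le p_k/2. \tag{14}
$$

In particular, $q$ is a positive probability vector.

*One update.* If no band is probed, $p$ does not change. Suppose that band $k$ is probed, and let $p'$ be the minimizer found in step 2. The optimality conditions give a number $\lambda$ such that

$$
\psi'(p_l';v_l)-\psi'(p_l;v_l)=\lambda-\eta_i\hat\ell_l\qquad\text{for all }l.
$$

The coordinates can neither all increase nor all decrease, so $0\le\lambda\le\eta_i\hat\ell_k$. Thus $p_k'\le p_k$, and $p_l'\ge p_l$ for $l\ne k$. From (13) and (14),

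$$
p_k-p_k'\le\eta_ip_k\hat\ell_k\le33\eta_i,\qquad p_k'\ge\frac{p_k}{1+66K\eta_i}. \tag{15}
$$

For $l\ne k$ with $p_l\ge1/(4K)$, the upper bound in (13) gives $\lambda p_l\le7(p_l'-p_l)$. Also $\lambda p_k\le33\eta$. The remaining bands have total mass at most $1/4$. Summing gives $\frac34\lambda\le8\cdot33\eta$, that is, $\lambda\le352\eta$.

Since $\psi''\ge1/z$, we have $p_l'\le e^\lambda p_l$ for every $l$. If no reset occurs, then $w$ is unchanged, and (14) yields

$$
q_l^{\rm new}/q_l^{\rm old}\le1+2(e^\lambda-1)\le e^{2\lambda}\le e^{704\eta}.
$$

Step 5 is therefore well defined.

*The default band.* Ignore the stopping rule for now. The sequence of probes determines $p$, $v$, $w$ and $q$, and it is not affected by $J$. Condition on this sequence.

If $J$ has law $q^{\rm old}$, then step 5 keeps the value $l$ with probability $e^{-704\eta}q_l^{\rm new}$. By induction, $J$ always has law $q$, even given the times of all earlier draws. This has two consequences. First, given the earlier probes, band $k$ is sensed with probability $w_k+(1-\sum_lw_l)q_k=p_k$. Second, the number $X$ of draws in step 5 is dominated by a binomial variable with mean at most $704\eta n$.

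Markov's inequality for $e^X$ gives $\mathrm P\{X>1408\eta n+\ln n\}\le1/n$. The stopping rule thus adds at most 1 to the regret.

*Regret.* Let $p^*$ mix the point mass on the best band with the uniform distribution, giving weight $1/n$ to the latter. Comparing with $p^*$ instead of the best band changes the regret by at most 1.

Consider epoch $i$, and let $N_i$ be its number of resets. Initially $\min F=1/(16\eta_i)$. Step 2 raises $\min F$ by at least $\langle\hat\ell,p'\rangle$, and each reset raises it by $1/(16K\eta_i)$. At the end of the epoch, whatever the anchors are,

$$
\min F\le F(p^*)\le\langle\hat L,p^*\rangle+\frac{\Lambda+1/16}{\eta_i}.
$$

Hence, on every sample path,

$$
\sum_{t\in\text{epoch }i}\langle\hat\ell(t),p'(t)-p^*\rangle\le\frac1{\eta_i}\Big(\Lambda-\frac{N_i}{16K}\Big). \tag{16}
$$

For a completed epoch the right side is at most $-2^i\Lambda/\eta$. For the last epoch, with index $i^*$, it is at most $2^{i^*}\Lambda/\eta$. Since $2^{i^*}-\sum_{i<i^*}2^i=1$, the sum of (16) over all epochs is at most $\Lambda/\eta$.

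By (15), $\langle\hat\ell,p-p'\rangle\le\eta\sum_kp_k\hat\ell_k^2$. Its conditional mean is at most $\eta\sum_kp_k/w_k\le33\eta K$. Finally, $\hat\ell_k(t)$ is a conditionally unbiased estimate of $1-x_k(t)$. The stated regret bound follows.

*Number of bits.* By (15), no coordinate of $p$ moves by more than $33\eta_i$ in one slot. If $33\eta_in\le1/(2K)$, every coordinate stays in $[1/(2K),3/(2K)]$, and epoch $i$ has no reset. There are therefore $O(\ln n)$ epochs. Each has at most $32K\Lambda+K$ resets.

The second inequality of (15) shows that $w_k\ge(1+66K)^{-n}/(33K)$. As a power of two, $w_k$ has $O(n\ln K)$ possible values. Every reset, new epoch and draw of $J$ can thus be recorded, together with its slot number, in $O(\ln n)$ bits. There are $O(\eta n+K\ln^2n)$ records, and with the seed they determine the schedule.

### B. Upper bound in (b)

Take $\eta=3\ln K/R$ and the constant probing rates $w_k=\sqrt{\eta/K}$. In the stated range of $R$ their sum is at most 1. Form $\hat\ell$ and $\hat L$ as before, without epochs, and let $q_k\propto e^{-\eta\hat L_k}$. Following [15], keep $J$ with probability $e^{-\eta\hat\ell_J}$, and otherwise draw it from the updated $q$.

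By induction, $J$ has law $q$ given the earlier probes and draw times. In each slot a draw has conditional probability at most $\eta\,\mathrm E\langle q,\hat\ell\rangle\le\eta$. Stop transmitting if the number of draws would exceed $2\eta n+\ln n$. As before, this adds at most 1 to the regret. The policy uses at most $C(n/R)\ln^2n$ bits.

For nonnegative estimates, the inequality $e^{-x}\le1-x+x^2/2$ gives the usual bound for exponential weights:

$$
\sum_t\langle q(t),\hat\ell(t)\rangle-\hat L_k\le\frac{\ln K}\eta+\frac\eta2\sum_t\sum_lq_l(t)\hat\ell_l(t)^2\qquad\text{for every }k.
$$

The last term has mean at most $\frac12n\sqrt{\eta K}$, and probing costs at most $n\sqrt{\eta K}$. The regret is at most $R/3+2n\sqrt{\eta K}+1\le R$.

### C. Lower bounds

Let a $B$-bit policy have regret at most $R$ on every array. Averaging over arrays shows that its regret on i.i.d. rewards is also at most $R$. By Theorem 1(a) with $m=1$, the inequality $B\le K/2$ forces $R\ge cK^{1/3}n^{2/3}$. Hence $B>K/2$ in the range of part (a). Taking $m$ large in Theorem 1(a) also gives $R\ge c\sqrt{Kn}$ for every $B$.

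It remains to prove $R\ge cn/(B+1)$. Put $N=\lceil12(B+1)^2\rceil$. If $N>n$, this follows from $R\ge c\sqrt n$. Otherwise form $N$ blocks of $T=\lfloor n/N\rfloor$ slots, with zero rewards in the leftover slots. Draw independent uniform signs $\chi_1,\dots,\chi_N$. In block $i$, band 1 pays $(1+\chi_i)/2$ and every other band pays $(1-\chi_i)/2$.

The best band earns $\frac T2(N+|\sum_i\chi_i|)$. The second and fourth moments, with Hölder's inequality, give $\mathrm E|\sum_i\chi_i|\ge\sqrt{N/3}\ge2(B+1)$.

Fix the seed and the private randomness of the FC. Given $\chi_1,\dots,\chi_{i-1}$, the actions $S_i$ in block $i$ are a function of $\chi_i$. Call the block *responsive* if the two signs lead to different actions. A block that is not responsive earns $T/2$ in conditional expectation. A responsive block earns at most $T$, and its actions carry one bit of conditional entropy. By the chain rule,

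$$
B\ge H(S)\ge\sum_iH(S_i\mid\chi_1,\dots,\chi_{i-1})=\mathrm E[\text{number of responsive blocks}].
$$

The policy therefore earns at most $\frac T2(N+B)$ in expectation. On some array its regret is at least $T(B+1)/2\ge n/(52(B+1))$. For $R\le cn$ this gives $B\ge cn/R$. ∎

## REFERENCES

[1] J. Oksanen and V. Koivunen, "An order optimal policy for exploiting idle spectrum in cognitive radio networks," *IEEE Trans. Signal Process.*, vol. 63, no. 5, 2015.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[4] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

[5] S. Vakili, K. Liu, and Q. Zhao, "Deterministic sequencing of exploration and exploitation for multi-armed bandit problems," arXiv:1106.6104.

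[6] O. A. Hanna, L. F. Yang, and C. Fragouli, "Solving multi-arm bandit using a few bits of communication," in *Proc. AISTATS*, 2022.

[7] F. Pase, D. Gündüz, and M. Zorzi, "Rate-constrained remote contextual bandits," *IEEE J. Sel. Areas Inf. Theory*, vol. 3, 2022.

[8] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, vol. 44, 2016.

[9] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," in *Proc. NeurIPS*, 2019.

[10] D. Simchi-Levi and Y. Xu, "Phase transitions and cyclic phenomena in bandits with switching constraints," in *Proc. NeurIPS*, 2019.

[11] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.

[12] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *Proc. STOC*, 2014.

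[13] J. Altschuler and K. Talwar, "Online learning over a finite action set with limited switching," in *Proc. COLT*, 2018.

[14] S. Bubeck, M. B. Cohen, and Y. Li, "Sparsity, variance and curvature in multi-armed bandits," in *Proc. ALT*, 2018.

[15] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010.

[16] A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire, "Corralling a band of bandit algorithms," in *Proc. COLT*, 2017.
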